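# Canopy: Nearly Optimal Private Pruning of Every Forest through Its Dual VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private random forest can be trained by growing $k$ random trees of height $h$ and cutting off the nodes that hold few records. The known methods that handle deep trees need a cutoff of order $\sqrt k$, so each added tree makes all the others coarser. We ask which property of a forest really determines this cutoff. For every forest, the answer is $\sqrt v/\varepsilon$ up to factors polylogarithmic in $k$, $h$, $1/\delta$ and the number of records $n$. Here $v\le k$ is the dual VC dimension of the cells of the forest. For the random forests of Lumberjack on $d$ numerical features, the optimal cutoff is therefore $\tilde\Theta(\sqrt{\min(k,d)}/\varepsilon)$. Our mechanism, Canopy, estimates all node counts to within a small relative error plus an additive term of this order. It privately finds only a random sample of the heavy nodes and guesses the others from artificial points that explain the sample. We also show that a dependence on $\log n$ is unavoidable, even when $v$ is constant.

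## 1 Introduction

Without privacy, adding trees to a random forest costs only computation [Breiman, 2001; Geurts et al., 2006]. Under differential privacy (DP), it appears to cost resolution. Lumberjack [Lebeda et al., 2026] draws $k$ deep trees independently of the data and keeps the nodes that pass a private heaviness test. Its threshold is only polylogarithmic in the height $h$, but it grows as $\sqrt k$ because the trees share one privacy budget. As its authors note, a larger forest must then use coarser trees.

This accounting treats the trees as unrelated questions. Yet they all partition the same feature space, and the heavy nodes of some trees say a great deal about those of the others. We therefore ask:

> Given a forest, what is the smallest threshold at which it can be pruned privately? Does this threshold have to keep growing polynomially as trees are added?

General query release mechanisms do exploit relations between queries, but they fit this task badly. Those with purely additive guarantees have error polynomial in $n$, whereas we want to retain very small cells. Those with relative guarantees pay for the logarithm of the number of nodes, which is about $h$. Until now one could be polylogarithmic in $h$ or in $k$, but no general method was polylogarithmic in both.

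**Contributions.** Call some nodes *independent* if every pattern of membership in their cells is realized by a point of the domain. Let $v$ be the largest number of independent nodes, and let $\tilde O$ and $\tilde\Theta$ hide powers of $\log(nkh/\delta)$.

1. We give an $(\varepsilon,\delta)$-DP mechanism that estimates all node counts with any constant relative error and additive error $\tilde O(\sqrt v/\varepsilon)$ (Theorem 9). It applies to any family of counting queries of which each record satisfies few. The error depends on neither the number of queries nor the size of the domain.
2. Together with a standard fingerprinting bound, this determines the optimal threshold of **every** forest as $\tilde\Theta(\sqrt v/\varepsilon)$ (Corollary 10 and Theorem 11). For Lumberjack's forests on $d$ numerical features, it is $\tilde\Theta(\sqrt{\min(k,d)}/\varepsilon)$. The upper bound also holds for categorical features and for oblique splits.
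3. Some forests require a threshold of order $\sqrt{\min(k,v\log n)}/\varepsilon$ (Theorem 11). Hence a threshold that is independent of $n$ must in general pay $\sqrt k$, even when $v$ is constant.

## 2 Preliminaries

**Problem setup.** A forest $\mathcal F$ consists of $k$ finite public trees over a domain $\mathcal X$, each with at most $h$ nodes on any root-to-leaf path. Every node $u$ has a cell $X_u\subseteq\mathcal X$, and the cells of its children, if any, partition $X_u$. We write
$$P(x)=\{u: x\in X_u\},\qquad m=kh,$$
so that $|P(x)|\le m$. By merging points with the same $P(x)$, we may assume that $\mathcal X$ is finite.

A dataset $D$ is a multiset of points, called records. We write $c(B)$ for the number of records in $B\subseteq\mathcal X$, and $c(u)=c(X_u)$. Accuracy is required when $|D|\le n$, for a public bound $n\ge2$. Privacy is required for all datasets.

**Differential privacy.** Two datasets are neighbors if one is obtained by adding a record to the other. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$.

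**Definition 1** ([Dwork and Roth, 2014]). A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in O]\le e^\varepsilon\Pr[\mathcal M(D')\in O]+\delta$ for all neighbors $D,D'$ and all events $O$.

**Definition 2.** A mechanism *prunes $\mathcal F$ at threshold $\tau$* if the following holds with probability at least $9/10$ on each dataset of size at most $n$: all nodes with $c(u)\ge\tau$ are marked *Heavy*, and all nodes with $c(u)\le\tau/2$ are marked *Light*. Let $\tau^*(\mathcal F)$ be the least positive integer $\tau$ at which some $(\varepsilon,\delta)$-DP mechanism prunes $\mathcal F$.

**Dimension of a forest.** The *trace* of a point $x$ on a set $V$ of nodes is $P(x)\cap V$.

**Definition 3.** A set $V$ of nodes is *independent* if all its subsets are traces. The *dimension* $v$ of $\mathcal F$ is the largest size of an independent set.

This is the dual VC dimension of the family of cells. We assume $v\ge1$. Two cells of one tree are nested or disjoint, so $v\le k$.

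**Lemma 4** ([Sauer, 1972; Shelah, 1972]). Every set $V$ of nodes has at most $(|V|+1)^v$ traces.

## 3 Related Work

**Private heavy nodes in trees.** Private pruning of a hierarchy was studied by Zhang et al. [2016] and Ghazi et al. [2023]. Lebeda et al. [2026] combine binary search with the sparse histograms of Wilkins et al. [2024] to obtain a threshold of roughly $\sqrt{k\log h}\,\log(1/\delta)/\varepsilon$. For one tree, Bao et al. [2026] reduce the dependence on the height to $\log\log h$, and Lebeda and Wu [2026] settle the pure-DP case. Composing single-tree mechanisms over a forest costs at least a factor $\sqrt k$.

**Private query release.** The closest result is PREM [Ghazi et al., 2025], a relative-error version of private multiplicative weights [Hardt and Rothblum, 2010]. For a query family $\mathcal Q$ and relative error $\zeta$, its additive error is
$$\frac1{\zeta\varepsilon}\big(\log n\,\log(1/\delta)\big)^{3/2}\sqrt{\log|\mathcal X|}\,\log|\mathcal Q|$$
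up to lower-order factors. Our Algorithm 2 is a variant of PREM, and both of our algorithms borrow its idea of finishing a constant fraction of the records in each round. Nikolov and Tang [2026] also use a layered algorithm, for adaptive linear queries.

Dual dimensions appear in query release with public data [Bassily et al., 2020] and for Littlestone classes [Ghazi et al., 2021]. In both cases the error in counts is polynomial in $n$. Blum and Roth [2013] study queries with small support, which is the transpose of our sparsity condition.

**Borrowed techniques.** Charging a record only for the positive tests that involve it is due to Kaplan et al. [2021]; see also Cohen and Lyu [2023]. The fact that a small greedy cover of a sample generalizes is Occam's razor [Blumer et al., 1989]. Using a sample to eliminate most of the remaining constraints goes back to Clarkson [1995]. Our lower bounds use the fingerprinting method of Tardos [2008] and Bun et al. [2014], with tilted distributions in the spirit of Lyu and Talwar [2024].

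## 4 A Private Heavy Hitters Algorithm for Whole Forests

Our upper bound uses only two properties of the cells: each point lies in at most $m$ of them, and their dimension is $v\le m$.

**Baseline.** For binary trees, one can run PREM on one layer at a time, querying only the children of nodes already marked Heavy. Each layer then has at most $2kn$ queries, and by Lemma 4 at most $(2kn+1)^v$ distinguishable points. Composing over the layers gives threshold $\tilde O(\sqrt{hv}/\varepsilon)$. To remove the factor $\sqrt h$, we need a short list that contains all heavy nodes, and we must find it without walking down the trees.

### 4.1 Guessing Heavy Nodes from a Sample

**Overview.** A record pays only for the tests in which a node containing it is found to be heavy. It can lie in $kh$ heavy nodes, so we cannot afford to find them all.

We instead test a random $p$-fraction of the nodes. We then choose a few artificial points $y$ that cover most of the nodes found, and add all of $P(y)$ to the list. This step does not look at the data. There are only $(nm+1)^v$ essentially different choices for each $y$, so the cover also captures most of the heavy nodes that were never tested. We can then double $p$ without increasing the cost. In a single tree, listing $P(y)$ resembles Lumberjack's propagation to ancestors. In a forest, it also carries information from one tree to another.

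This argument controls the cost of the average record. Points that exceed a cap are postponed to the next round, and in expectation this affects at most half of the records.

**Threshold tests.** For parameters $\eta,\alpha>0$, let $\mathrm{Check}(z)$ return $\top$ with probability
$$\psi(z)=\begin{cases}0&z\le0,\\ \big(1+e^{-\eta(z-\alpha/2)}\big)^{-1}&0<z<\alpha,\\ 1&z\ge\alpha,\end{cases}$$
and $\bot$ otherwise. The function $\psi$ is nondecreasing. Deterministic guards of this kind are also used by Lebeda et al. [2026] and Bao et al. [2026].

A *test* is a call $\mathrm{Check}(a\,c(B)+\theta)$ with $|a|\le1$. It *touches* every point of $B$. If it returns $\top$, it *charges* $a^2$ to every point of $B$. The next lemma is a version of known individual charging bounds. We prove it in Appendix A in the form we need.

**Lemma 5.** Suppose an algorithm accesses the data only through a bounded number of tests, each chosen from earlier answers and independent coins. Suppose that for every sequence of answers and coins, each point is touched at most $N$ times and charged at most $K$ in total, where $K\ge\ln(2/\delta)$. Then the algorithm is $(\varepsilon,\delta)$-DP for
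$$\eta=\frac{\varepsilon}{20\sqrt{K\ln(2/\delta)}},\qquad \alpha=\frac2\eta\ln\frac{8N}\delta.$$

Given a relative error $\zeta\in(0,1]$ and a failure probability $\beta\in(0,1/2]$, set
$$I=\lceil\log_2m\rceil,\qquad S=\lceil\log_2n\rceil,\qquad J=\lceil\log_2(2n/\beta)\rceil,$$
$$\kappa=1+v\ln(nm+1),\qquad K_1=\lceil416(I+1)\kappa\rceil,$$
$$H=(v+1)\ln(3nm^2),\qquad K_2=\lceil16H/\zeta^2\rceil.$$
All tests use the values of $\eta$ and $\alpha\ge1$ that Lemma 5 gives for
$$K=J(2K_1+K_2)+\ln(2/\delta),\qquad N=mJ\big((S+1)(I+1)+2nK_2\big).$$
Canopy runs Algorithm 1 and passes its output to Algorithm 2. Loads are kept for all points of the domain, not only for records. Thus the sets $A$ and $R$ are functions of the answers and coins alone. All orders and tie-breaking rules are independent of the data.

**Algorithm 1: Shortlist**

```text
 1  C ← ∅;  R ← X
 2  repeat J times:                                        (a round)
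 3      A ← R
 4      for s = 2^S, ..., 2, 1:                            (a scale)
 5          set the load of every point to 0
 6          for p = 2^(−I), ..., 1/2, 1:                   (a sweep)
 7              T ← ∅
 8              for each node u ∉ C in turn, with probability p:
 9                  if Check(c(X_u ∩ A)/s − α) = ⊤:
10                      add u to T
11                      add 1 to the load of every point of X_u ∩ A
12                      remove from A all points with load K₁·s
13              C ← C ∪ T;  U ← T;  Y ← ∅
14              while some point of X lies in at least κ nodes of U:
15                  pick y ∈ X maximizing |P(y) ∩ U|
16                  add y to Y;  C ← C ∪ P(y);  U ← U \ P(y)
17      R ← R \ A
18  return C
```

Algorithm 2 works with *atoms*, the classes of points that have the same trace on $C$. Let $\mathcal Z$ be the set of atoms. For weights $w$ on the atoms, $w(B)$ denotes the total weight of the atoms contained in $B$.

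**Algorithm 2: Estimate($C$)**

```text
 1  ĉ(u) ← 0 for all nodes u;  R ← X
 2  repeat J times:                                        (a round)
 3      A ← R;  give every atom weight 1/|Z| and load 0
 4      repeat n·K₂ times, stopping early after a pass with no ⊤:
 5          for each u ∈ C:                                (a pass)
 6              if Check(c(X_u ∩ A) − (1+ζ)·w(X_u ∩ A) − 1) = ⊤:
 7                  Update(u, 1+ζ)
 8              if Check(w(X_u ∩ A)/(1+ζ) − c(X_u ∩ A) − 1) = ⊤:
 9                  Update(u, 1/(1+ζ))
10      ĉ(u) ← ĉ(u) + w(X_u ∩ A) for all u ∈ C
11      R ← R \ A
12  return ĉ

Update(u, b): for every atom in X_u ∩ A, multiply its weight by b and
add 1 to its load. Then remove from A all atoms with load K₂.
```

**Analysis.** The following three lemmas assume $|D|\le n$ and are proved in Appendix B. The first is the central one.

**Lemma 6.** Condition on the history before a round of Algorithm 1. Fix a scale $s$ of that round and let $r=c(R)/(s\alpha)$. Then every sweep at this scale satisfies $\mathbb E|T|\le26r\kappa$.

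Up to $rm$ nodes could pass the test at scale $s$. The lemma says that we pay for only $O(r\kappa)$ of them per sweep, even in the last sweep, which tests every unlisted node. This is where $v$ replaces $kh$. Treating the scales in decreasing order ensures that each node found contains only $O(s\alpha)$ records of $A$. The average record thus gains load $O(\kappa)$ per sweep.

**Lemma 7.** Algorithm 1 always returns at most $nm(m+1)$ nodes. With probability at least $1-\beta$, every node $u\notin C$ has $c(u)<2J\alpha$.

**Lemma 8.** If $|C|\le nm(m+1)$, then Algorithm 2 always satisfies $|\hat c(u)-c(u)|\le\zeta c(u)+4J\alpha$ for all $u\in C$.

**Theorem 9.** Consider any finite family of cells of dimension $v$ in which each point lies in at most $m$ cells. Canopy is $(\varepsilon,\delta)$-DP. If $|D|\le n$, then with probability at least $1-\beta$, all cells simultaneously satisfy
$$|\hat c(u)-c(u)|\le\zeta\,c(u)+E,\qquad E=O\!\left(\frac{\sqrt v}{\zeta\varepsilon}\,\log^4\frac{nm}{\zeta\beta\delta}\right).$$

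*Proof.* Fix any sequence of answers and coins. A sweep touches a point at most $m$ times, and a pass touches it at most $2m$ times. So each point is touched at most $N$ times.

At scale $s$ of a round of Algorithm 1, a point is charged $s^{-2}$ at most $K_1s$ times. Its charge in that round is therefore at most $\sum_sK_1/s\le2K_1$. Its charge in a round of Algorithm 2 is at most $K_2$. Privacy follows from Lemma 5.

Nodes outside $C$ have $\hat c(u)=0$, so Lemmas 7 and 8 give the error bound with $E=4J\alpha$. Put $L=\ln(nm/(\zeta\beta\delta))$. Then $J=O(L)$, $K=O(vL^3/\zeta^2)$ and $\ln N=O(L)$. Hence $\alpha=O(\sqrt v\,L^3/(\zeta\varepsilon))$. ∎

**Corollary 10.** Every forest satisfies $\tau^*(\mathcal F)=O\big(\sqrt v\,\log^4(nkh/\delta)/\varepsilon\big)$.

*Proof.* Take $\zeta=\beta=1/10$ and any $\tau\ge7E$. Mark Heavy the nodes with $\hat c(u)\ge3\tau/4$ and their ancestors, and mark all other nodes Light. On the event of Theorem 9, a count of at least $\tau$ has estimate at least $0.9\tau-E>3\tau/4$. A count of at most $\tau/2$ has estimate at most $0.55\tau+E<3\tau/4$. Marking ancestors is harmless, since their counts are no smaller. ∎

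One run serves all thresholds $\tau\ge7E$, so changing $\tau$ afterwards is post-processing.

**Comparison with prior work.** The table lists thresholds for forests of binary trees. It omits the factor $1/\varepsilon$ and powers of $\log(nkh/\delta)$.

| Method | Any forest | Splits on $d$ features |
|---|---|---|
| Lebeda et al. [2026]; Bao et al. [2026] with composition | $\sqrt k$ | $\sqrt k$ |
| PREM on all nodes | $h^{3/2}\sqrt v$ | $h^{3/2}\sqrt{\min(k,d)}$ |
| PREM layer by layer | $\sqrt{hv}$ | $\sqrt{h\min(k,d)}$ |
| **Canopy** | $\sqrt v$ | $\sqrt{\min(k,d)}$ |

For axis-aligned numerical splits, one could also discretize each feature by private quantiles and run PREM on all boxes, which costs about $d^{3/2}$. Our logarithmic factors are larger than those in the first row, so those methods remain better unless $k$ is much larger than $v$.

### 4.2 Lower Bounds for Large Forests

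**Theorem 11.** There is a universal constant $c_0>0$ such that the following hold.

(a) If $\delta\le\varepsilon/\sqrt v$, then every forest of dimension $v$ satisfies
$$\tau^*(\mathcal F)\ge c_0\min\{n,\ \sqrt v/\varepsilon\}.$$

(b) Let $k\ge1$, $n\ge2$ and $v_0\ge12$ be integers, and let $\delta\le\varepsilon/\sqrt k$. There is a forest of $k$ trees of height 2, with dimension at most $v_0$, for which
$$\tau^*(\mathcal F)\ge c_0\min\Big\{\sqrt n,\ \sqrt{\min(k,v_0\log n)}\big/\varepsilon\Big\}.$$

Both bounds hold even if only empty nodes are required to be marked Light.

Part (a) is essentially the known fingerprinting bound for $v$ one-way marginals. It shows that Corollary 10 is nearly tight for each individual forest.

Part (b) shows that $n$ cannot be dropped from Corollary 10. Take $v_0=12$, $\varepsilon=1$, $\delta=1/(2k)$ and $n=2^k$. The threshold is then $\Omega(\sqrt k)$, although $v$ is constant and $\log(kh/\delta)=O(\log k)$. The construction uses a sparse random subset of a product space. It is too sparse to contain many independent nodes, but dense enough to imitate the product space in the fingerprinting argument. Appendix C proves both parts together.

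## 5 Consequences for Private Random Forests

**Tree construction.** Lumberjack splits a node on a uniformly random feature. A numerical feature is cut at a uniform point of its current range, and a categorical split separates one category from the rest.

**Lemma 12.** Suppose that every split is a threshold or a single-category test on one of $d$ features, or that every split is by a halfspace of $\mathbb R^d$. Then $v=O(d\log(2dh))$.

*Proof.* Membership in $v$ nodes is determined by at most $vh$ splits. In the first case, these divide the values of each feature into at most $vh+1$ classes. In the second, $vh$ halfspaces of $\mathbb R^d$ have at most $\sum_{i\le d}\binom{vh}i$ membership patterns. Either way $2^v\le(vh+1)^d$, which gives the claim. ∎

**Corollary 13.** Every forest as in Lemma 12 has $\tau^*=\tilde O(\sqrt{\min(k,d)}/\varepsilon)$. Conversely, draw $k$ trees of height at least 2 by Lumberjack's rule on $[0,1]^d$. If $\delta\le\varepsilon/\sqrt k$ and $n\ge\sqrt{\min(k,d)}/\varepsilon$, then $\tau^*=\Omega(\sqrt{\min(k,d)}/\varepsilon)$ with probability at least $1-e^{-\min(k,d)/16}$ over the forest.

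*Proof.* The upper bound follows from Corollary 10, using $v\le k$ when $k\le d$ and Lemma 12 otherwise.

For the lower bound, the left children of roots that split on distinct features are almost surely independent. Each of the first $t=\lceil\min(k,d)/2\rceil$ roots picks a new feature with conditional probability at least $1/2$. By Hoeffding's inequality, $v\ge t/4$ except with probability $e^{-t/8}$. Now apply Theorem 11(a). ∎

**Leaf predictions.** Class labels do not bring back the factor $\sqrt k$. For a label set $\mathcal Y$, apply Theorem 9 to the cells $X_u\times\{y\}$. Each labeled point lies in at most $m$ of them. Independent cells of this form share a label, and dropping one of them leaves independent nodes. So the dimension is at most $v+1$.

At a node with $c(u)\ge|\mathcal Y|E/\zeta$, the vector of class counts then has $\ell_1$ error at most $2\zeta c(u)$. For $\zeta<1/2$, the class proportions have $\ell_1$ error at most $4\zeta$. With $\tau\ge2|\mathcal Y|E/\zeta$ this covers every Heavy node, and each leaf can use the proportions of its parent.

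**Running time.** For the forests of Lemma 12, Canopy takes polynomial time for fixed $d$, although the trees can have exponentially many nodes (Appendix D).

## 6 Conclusion

Up to logarithmic factors, the privacy cost of pruning a forest is set by its dual VC dimension. For decision trees on $d$ features, trees beyond the first $d$ cost only polylogarithmically more, at any height.

These results are asymptotic, and we report no experiments. The constants are large, the upper and lower bounds for a given forest differ by a factor $\log^4(nkh/\delta)$, and the running time is exponential in $d$. We do not claim an improvement at the forest sizes now used in practice. It remains open to find the right logarithmic factors, and to make the covering and estimation steps fast in high dimension.

## A Privacy Guarantees of the Threshold Tests

**Proof of Lemma 5.** Fix an ordered pair of neighbors $D,D'$ that differ in a record $x$. Modify every test that touches $x$ so that it uses the logistic formula for all $z$, without the guards. This changes an answer probability by at most $e^{-\eta\alpha/2}=\delta/(8N)$. On either dataset, the law of the transcript therefore moves by at most $\delta/8$ in total variation. We analyze the modified algorithm.

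Let $\lambda=2\ln(2/\delta)/\varepsilon\ge1$. Then $\lambda\eta\le1/10$ and $4\lambda^2\eta^2K=\ln(2/\delta)/25$.

Given the past, the coins and the tests that do not touch $x$ have the same law on both datasets. Consider a test that touches $x$, and put $g=|a|\eta$. Let $p$ and $p'$ be the probabilities of $\top$ under $D$ and $D'$, and let $\Lambda$ be the likelihood ratio of the answer. The logarithms of the logistic function and of its complement are 1-Lipschitz. Hence $e^{-g}\le\Lambda\le e^g$ and
$$|p-p'|\le(e^g-1)\min(p',1-p').$$
It follows that
$$\mathbb E_{D'}(\Lambda-1)^2=\frac{(p-p')^2}{p'(1-p')}\le2(e^g-1)^2p'.$$
Expand $\Lambda^{\lambda+1}$ to second order around 1 and use $\mathbb E_{D'}\Lambda=1$. This gives
$$\mathbb E_D\Lambda^\lambda=\mathbb E_{D'}\Lambda^{\lambda+1}\le1+\lambda^2e^{1/10}\cdot2(e^g-1)^2p'\le1+3\lambda^2g^2p,$$
where the last step uses $p'\le e^{1/10}p$ and $e^g-1\le1.06g$. Since $4\lambda^2g^2\le0.04$, we obtain
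$$\mathbb E_D\big[\Lambda^\lambda e^{-4\lambda^2g^2\mathbf 1[\top]}\big]\le1+3\lambda^2g^2p-p\,e^{-1/10}\big(1-e^{-4\lambda^2g^2}\big)\le1.$$

Let $\mathcal L$ be the logarithm of the likelihood ratio of the transcript so far. We have shown that $\exp(\lambda\mathcal L-4\lambda^2\eta^2\,\mathrm{charge}(x))$ is a supermartingale under $D$. The final charge is at most $K$, so Markov's inequality gives, for the full transcript,
$$\Pr_D[\mathcal L>\varepsilon]\le\exp(4\lambda^2\eta^2K-\lambda\varepsilon)\le\delta/2.$$
The modified algorithm thus satisfies the DP inequality for this pair with parameters $(\varepsilon,\delta/2)$. Restoring the guards adds at most $(1+e^\varepsilon)\delta/8<\delta/2$. ∎

## B Proofs Omitted from Section 4.1

In Algorithm 1, the answer $\top$ implies $c(X_u\cap A)>s\alpha$, and the answer $\bot$ implies $c(X_u\cap A)<2s\alpha$. Within a round, $A\subseteq R$ only shrinks and $C$ only grows.

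**Proof of Lemma 6.** If $r\le1$, no test at this scale returns $\top$. So assume $r>1$. Below, $Y$ and $U$ denote the values at the end of a sweep unless stated otherwise.

*Step 1: the cover is small.* We claim that
$$\kappa|Y|+|U|\le r\kappa\Big(2+\ln\Big(1+\frac{|T|}{r\kappa}\Big)\Big).\tag{1}$$
Each node of $T$ contains more than a $1/r$ fraction of the records in $R$. By averaging, at every step of the loop in Line 14, some record lies in at least a $1/r$ fraction of the nodes currently in $U$.

So while the current $U$ has size at least $r\kappa$, the loop continues and multiplies this size by at most $e^{-1/r}$ per step. There are at most $1+r\ln(1+|T|/(r\kappa))$ such steps. After them, fewer than $r\kappa$ nodes remain. Every later step removes at least $\kappa$ nodes, so it does not increase $\kappa|Y|+|U|$. This proves (1).

*Step 2: the cover generalizes.* At the end of a sweep with rate $p$, define
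$$W=\sum_{u\notin C}\psi\big(c(X_u\cap A)/s-\alpha\big).$$
We claim that, conditionally on the history before the sweep,
$$\mathbb E[pW]\le2\,\mathbb E\big[\kappa|Y|+|U|\big]+2.\tag{2}$$

Let $V$ be the set of nodes that contain a record and are outside $C$ when the sweep starts. Then $|V|\le nm$ and $T\subseteq V$. For $u\in V$, let $\psi_u$ be the value of $\psi(c(X_u\cap A)/s-\alpha)$ when the turn of $u$ arrives, whether or not $u$ is then sampled. Given everything before that turn, $u$ joins $T$ with probability $p\psi_u$.

For a fixed $Q\subseteq V$, put
$$M_Q=\prod_{u\in V\setminus Q}e^{p\psi_u/2}\,2^{-\mathbf 1[u\in T]}.$$
Each factor has conditional mean $e^{p\psi_u/2}(1-p\psi_u/2)\le1$, so $\mathbb E M_Q\le1$. Now let
$$M=\sum_{t\ge0}\ \sum_{Q_1,\dots,Q_t}e^{-\kappa t}M_{Q_1\cup\dots\cup Q_t},$$
where each $Q_i$ ranges over the traces on $V$. By Lemma 4 there are at most $e^{\kappa-1}$ traces. Hence $\mathbb EM\le\sum_te^{-t}<e$, and $\mathbb E\ln M\le1$ by Jensen's inequality.

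One term of $M$ corresponds to the traces of the points of $Y$. Let $Q$ be their union, so that $T\setminus Q=U$. Every node that contributes to $W$ lies in $V\setminus Q$. It contributes at most $\psi_u$, because $A$ only shrinks. Keeping only this term of $M$ gives
$$\ln M\ge pW/2-|U|\ln2-\kappa|Y|.$$
Taking expectations proves (2).

*Step 3: induction over the sweeps.* At most $rm$ nodes contain more than $s\alpha$ records of $R$. The first sweep has $p\le1/m$, so it satisfies $\mathbb E|T|\le r$.

Suppose a sweep with rate $p$ satisfies $\mathbb E|T|\le26r\kappa$, and let $T'$ be the set found in the next sweep. That sweep has rate $2p$ and $A$ only shrinks, so $\mathbb E|T'|\le2\,\mathbb E[pW]$. By (1), (2), the concavity of the logarithm and $r\kappa\ge1$,
$$\mathbb E|T'|\le4r\kappa(2+\ln27)+4\le4r\kappa(3+\ln27)\le26r\kappa.\qquad∎$$

**Proof of Lemma 7.** A node joins $T$ at most once in the whole run, and only if it contains a record. So at most $nm$ nodes are ever found. Each sweep has $|Y|\le|T|$, and each point of $Y$ adds at most $m$ nodes. Hence $|C|\le nm(m+1)$.

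The last sweep at scale $s$ tests every node outside $C$. After it,
$$c(X_u\cap A)<2s\alpha\quad\text{for all }u\notin C.\tag{3}$$
Consequently, every node tested at scale $s$ has $c(X_u\cap A)\le4s\alpha$. At the first scale of a round, this holds because $s\ge n$. At later scales, it is (3) for the scale $2s$.

Condition on the history before a round. By Lemma 6, the expected total load placed on records at scale $s$ is at most
$$(I+1)\cdot26r\kappa\cdot4s\alpha=104(I+1)\kappa\,c(R)\le K_1c(R)/4.$$
A record removed at this scale has load $K_1s$, so the expected number removed is at most $c(R)/(4s)$. Summing over $s$, the expected number of records passed to the next round is at most $c(R)/2$.

After $J$ rounds, $\mathbb E\,c(R)\le n2^{-J}\le\beta$. So with probability at least $1-\beta$, no record remains in $R$. In that case, the final sets $A$ of the $J$ rounds partition the records. Summing (3) with $s=1$ over the rounds gives $c(u)<2J\alpha$ for all $u\notin C$. ∎

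**Proof of Lemma 8.** By Lemma 4, $|\mathcal Z|\le(3nm^2)^v$, so $\ln(n|\mathcal Z|)\le H$. Fix a round and consider the potential
$$\Phi=\sum_{z\in\mathcal Z,\ z\subseteq A}\Big(c(z)\ln\frac{c(z)}{w(z)}-c(z)+w(z)\Big),$$
with $0\ln0=0$. Every summand is nonnegative, so $\Phi\ge0$ and removing atoms from $A$ cannot increase $\Phi$. Initially,
$$\Phi\le c(R)H-c(R)+1\le\max(1,c(R))\,H.$$

Write $\bar c=c(X_u\cap A)$ and $\bar w=w(X_u\cap A)$ just before an update. If the weights are multiplied by $1+\zeta$, then $(1+\zeta)\bar w<\bar c-1$, and $\Phi$ drops by
$$\bar c\ln(1+\zeta)-\zeta\bar w\ge\bar c\Big(\ln(1+\zeta)-\frac\zeta{1+\zeta}\Big)+\frac\zeta{1+\zeta}\ge\frac{\zeta^2}8(\bar c+1).$$
If they are divided by $1+\zeta$, then $\bar w/(1+\zeta)>\bar c+1$, and $\Phi$ drops by
$$\frac{\zeta\bar w}{1+\zeta}-\bar c\ln(1+\zeta)\ge\bar c\big(\zeta-\ln(1+\zeta)\big)+\zeta\ge\frac{\zeta^2}8(\bar c+1).$$
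Summing over the updates of the round gives
$$\sum(\bar c+1)\le\max(1,c(R))\,K_2/2.$$

This has two consequences. First, the total load on records is at most $c(R)K_2/2$, so at most half of the records in $R$ are removed. After $J$ rounds none remain, and the final sets $A$ partition the records.

Second, there are fewer than $nK_2$ updates, so the round ends with a pass in which every test returns $\bot$. At that time, every $u\in C$ satisfies
$$\bar c-(1+\zeta)\bar w<\alpha+1,\qquad \bar w/(1+\zeta)-\bar c<\alpha+1.$$
Hence $|\bar w-\bar c|\le\zeta\bar c+4\alpha$. Summing over the $J$ rounds proves the lemma. ∎

## C Proof of the Lower Bounds (Theorem 11)

Let $\Sigma=[q]\times\{0,1\}$. An *$(\ell,q)$-array* in a forest is a finite set $\mathcal A\subseteq\mathcal X$ whose points $x$ are given coordinates $x_1,\dots,x_\ell\in\Sigma$, subject to two conditions.

1. For every $e=(j,a)\in[\ell]\times[q]$, some node $u_e$ contains exactly those points of $\mathcal A$ that have $x_j=(a,1)$.
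2. For all $\phi_1,\dots,\phi_\ell:\Sigma\to[-1,1]$,
$$\Big|\,\mathbb E_{\mathcal A}\prod_j\phi_j(x_j)-\prod_j\mathbb E_\Sigma\,\phi_j\Big|\le\gamma:=\frac{2^{-\ell}}{10\ell q},$$
where the expectations are over the uniform distributions.

For functions bounded by 2, Condition 2 holds with error $1/(10\ell q)$.

**Lemma 14.** Suppose the forest has an $(\ell,q)$-array and $\delta\le\varepsilon/\sqrt\ell$. Let $\tau$ be a positive integer. Suppose an $(\varepsilon,\delta)$-DP mechanism, on each dataset of size at most $n$ and with probability at least $9/10$, marks empty nodes Light and nodes of count at least $\tau$ Heavy. Then
$$\tau\ge\min\Big\{\frac n{16q},\ \frac{\sqrt\ell}{672\,\varepsilon}\Big\}.$$

*Proof.* We may assume that $n_0:=16q\tau\le n$.

*The input distribution.* Draw angles $t_e$ independently and uniformly from $[0,\pi/2]$. Set
$$\phi_j(a,1)=2\sin^2t_{j,a},\qquad\phi_j(a,0)=2\cos^2t_{j,a},\qquad\rho(x)=\prod_j\phi_j(x_j).$$
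Each $\phi_j$ has mean 1, so $\mathbb E_{\mathcal A}\rho\in[0.9,1.1]$. Let $\mu_t$ be the distribution on $\mathcal A$ proportional to $\rho$. Run the mechanism on $n_0$ independent samples from $\mu_t$. Let $f_e\in\{0,1\}$ indicate that $u_e$ is marked Heavy. The function $g_e(t)=\mathbb E[f_e\mid t]$ is smooth in $t$.

*Accuracy.* If $t_e=0$, then $u_e$ is empty and $g_e\le0.1$. If $t_e=\pi/2$, then Condition 2 gives $\mu_t(X_{u_e})\ge(0.9/q)/1.1\ge0.8/q$. The count of $u_e$ is then binomial with mean at least $12.8\tau$. By a Chernoff bound, it is below $\tau$ with probability at most $e^{-1.6}$, so $g_e\ge0.7$. Integrating over $t_e$ and summing over $e$,
$$\mathbb E_t\sum_e\frac{\partial g_e}{\partial t_e}\ge\frac2\pi\cdot0.6\,\ell q\ge\frac{\ell q}3.\tag{4}$$

*The score.* Fix $t$ in the open cube. For $e=(j,a)$, let $\sigma_e(x)=\partial\ln\rho(x)/\partial t_e$. This equals $2\cot t_e$ if $x_j=(a,1)$, equals $-2\tan t_e$ if $x_j=(a,0)$, and is 0 otherwise. We have $\partial\ln\mu_t(x)/\partial t_e=\sigma_e(x)-\mathbb E_{\mu_t}\sigma_e$. Define
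$$\Gamma(f,x)=\sum_ef_e\big(\sigma_e(x)-\mathbb E_{\mu_t}\sigma_e\big).$$
Differentiating the finite sum that defines $g_e$, and using symmetry among the samples, gives
$$\sum_e\frac{\partial g_e}{\partial t_e}=n_0\,\mathbb E\,\Gamma(f,x),\tag{5}$$
where $x$ is the first sample.

*Moments.* For a fixed vector $f$, let $G_j=\sum_af_{j,a}\sigma_{j,a}$, which is a function of $x_j$. The function $\phi_jG_j$ takes the values $\pm2f_{j,a}\sin2t_{j,a}$ at $(a,1)$ and $(a,0)$. So it is bounded by 2 and has mean zero. The function $\phi_jG_j^2$ takes the values $8f_{j,a}\cos^2t_{j,a}$ and $8f_{j,a}\sin^2t_{j,a}$. So it is bounded by 8 and has mean at most 4. By Condition 2,
$$\mathbb E_{\mathcal A}[\rho G_j^2]\le4.4,\qquad\big|\mathbb E_{\mathcal A}[\rho G_iG_j]\big|\le\frac1{10\ell}\quad(i\ne j).$$
Therefore, for every fixed $f$,
$$\mathbb E_{\mu_t}\Gamma(f,x)^2\le\mathbb E_{\mu_t}\Big(\sum_jG_j\Big)^2\le5\ell.$$
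Let $\Gamma^*(x)=\max_f|\Gamma(f,x)|$. When $f$ is the all-ones vector, $\sum_e|\sigma_e|=\sum_j|G_j|$ and $\mathbb E_{\mu_t}G_j^2\le5$. Hence $\mathbb E_{\mu_t}\Gamma^*\le2\sqrt5\,\ell$.

*Privacy.* Let $f'$ be the output when the first sample $x$ is deleted. Given $t$, it is independent of $x$. Thus $\mathbb E\,\Gamma(f',x)=0$ and $\mathbb E|\Gamma(f',x)|\le\sqrt{5\ell}$. Condition on the samples, apply the DP inequality to the positive and negative parts of $\Gamma(\cdot,x)$, and average. This yields
$$\mathbb E\,\Gamma(f,x)\le(e^\varepsilon-1)\,\mathbb E|\Gamma(f',x)|+2\delta\,\mathbb E\Gamma^*\le2\varepsilon\sqrt{5\ell}+4\sqrt5\,\delta\ell\le14\,\varepsilon\sqrt\ell.$$
With (4) and (5), we get $\ell q/3\le16q\tau\cdot14\varepsilon\sqrt\ell$, as required. ∎

**Proof of Theorem 11(a).** Take $v$ independent nodes and one point for each of their $2^v$ membership patterns. These points form a $(v,1)$-array, in which Condition 2 holds with no error. Apply Lemma 14. ∎

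**Proof of Theorem 11(b).** Let
$$q=\lceil\sqrt n\,\rceil,\qquad\ell=\min\big\{k,\lfloor v_0\log_2q/58\rfloor\big\}.$$
If $\ell=0$, then $v_0\log n=O(1)$, and part (a) applied to $k$ copies of a single split gives the claim. So assume $\ell\ge1$.

Let the domain $\mathcal X=\mathcal A$ have $M=800\,\ell^3q^34^\ell$ points. Give them independent uniform coordinates in $\Sigma^\ell$. Tree $j$ consists of a root whose children partition the points by the value of $x_j$. Repeat a tree if needed to reach $k$ trees. Condition 1 holds by construction.

The difference in Condition 2 is linear in each $\phi_j$, so it suffices to check the $2^{2q\ell}$ choices with values $\pm1$. By Hoeffding's inequality, Condition 2 fails with probability at most
$$2^{2q\ell}\cdot2e^{-M\gamma^2/2}=2^{2q\ell+1}e^{-4q\ell}<1/4.$$
The probability that two distinct points agree in at least $v_0$ coordinates is at most
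$$\binom M2\,2^\ell q^{-v_0}\le\tfrac12\,2^{29\ell}q^{6-v_0}\le\tfrac12.$$
The first inequality uses $800^2\le2^{20}$ and $\ell^6\le2^{4\ell}$. The second uses $v_0\ge12$ and $29\ell\le(v_0/2)\log_2q$. Fix coordinates for which neither bad event occurs.

Suppose that $v_0+1$ nodes were independent. They would be non-root nodes that use different coordinates. The first $v_0$ of them would share two points, one inside the last node and one outside it. These two points would agree in $v_0$ coordinates, a contradiction. So the dimension is at most $v_0$.

Finally, $n/q\ge\sqrt n/2$ and $\ell=\Omega(\min(k,v_0\log n))$. Lemma 14 completes the proof. ∎

## D Implementation Details

Consider a forest as in Lemma 12, with splits available on demand and unit-cost arithmetic. Any upper bound on $v$ that is at most $m$ may be used in the parameters.

In Algorithm 1, a node without records always answers $\bot$. It therefore suffices to visit the at most $nm$ nonempty nodes and to store loads only for records. Neither shortcut changes the output distribution.

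Line 15 of Algorithm 1 needs one representative point for each trace on $T$. Algorithm 2 needs one for each trace on $C$. These nodes are defined by at most $nm(m+1)h$ splits, which have $(nm)^{O(d)}$ membership patterns. The patterns and their representatives can be listed without the data, feature by feature for single-feature splits and by enumerating the arrangement for halfspaces.

Each set $P(y)$ is found by descending the $k$ trees, and the output stores $\hat c$ only on $C$. On datasets of size at most $n$, the total time is $(nkh)^{O(d)}\cdot\mathrm{poly}(1/\zeta,\log(1/\beta))$.
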